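# On Linear Cache Placement with More Users than Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-step delivery of Wan, Tuninetti and Piantanida, the server encodes each file for the users who demand it, and then saves transmissions because this code overlaps the caches of the other users. This paper asks how large that overlap can be made by coding the caches, and shows that no linear placement exceeds the average overlap of the uncoded one. The method gives two exact converses for linear placement, with coding across files allowed and with arbitrary delivery. For two files, the optimal load is found for every number of users $K\ge3$ and every cache size $M\ge3/4$. For any fixed number $N$ of files and $K\to\infty$, the load of Yu, Maddah-Ali and Avestimehr is shown to be optimal whenever $M\ge\min\{N/2,\sqrt N+2\ln N\}$. When the delivery is also linear, the memory-load region for unboundedly many users is found completely for two files, and to within $1/\sqrt N$ for $N$ files.

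## I. Introduction

A cache helps its owner by holding part of the demanded file. It also helps the other users, because it lets its owner cancel what is sent to them. When many users share a few files, it is not known how much coding the caches can add to this second effect.

*System model:* A server holds $N$ files and broadcasts to $K$ users, each of which can store the equivalent of $M$ files [1]. Caches are filled before the demands are known. The load is the normalized length of the broadcast for the worst demands. A placement is *uncoded* if the caches hold symbols of the files, and *linear* if they hold linear combinations of symbols, possibly from different files.

*Coordinated cache placement:* Wan, Tuninetti and Piantanida [2] proposed a two-step delivery for $K>N$, using the placement of [1] with $t=KM/N$. Step 1 encodes each file separately for the users who demand it. Step 2 compresses these codes jointly, using the fact that every other user already knows $\frac{t(K-t)}{K(K-1)}$ file units of each code. They proved this scheme optimal for $N=2$ under uncoded placement. Yu, Maddah-Ali and Avestimehr (YMA) then found the optimal load under uncoded placement for all $N$ [3].

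Linear placement does better for small caches [4], [5], and matching converses are scarce. For $N=2$ and $K\ge5$, the optimal load is known only for $M\le1/K$ [4] and $M\ge2-4/K$ [6]; see [7] for a recent account. For general $N$ and $K\ge2N-1$, the converse in [8] is tight for $M\ge N-N^2/K$. These intervals shrink to points as $K$ grows. Elsewhere, [8] determines the load within a factor $2.00884$. Converses tailored to linear codes have been derived for $N=K=3$ [6], [9], [10].

*Un-coordinated cache placement:* As $K\to\infty$, the YMA load tends to
$$R_{\rm dec}(M):=\sum_{l=1}^N\Big(1-\frac MN\Big)^l\le\frac NM-1. \tag{1}$$
This is also the optimal load of the decentralized uncoded placement of [11] for $K\ge N$ [3]. A converse for $K\to\infty$ therefore tells us whether coordination and coding together can improve on random uncoded caches.

*Our contribution:* We ask whether the overlap used in Step 2 of [2] can be increased by a different linear placement and a different, possibly nonlinear, Step 1. We prove that it cannot. It follows that for two files the scheme of [2] is optimal under linear placement for all $M\ge1$, and that memory sharing with [5] is optimal down to a cache size below $3/4$. By iterating the argument over the files, we show that $R_{\rm dec}(M)$ is the exact many-user load under linear placement for $M\ge\min\{N/2,\sqrt N+2\ln N\}$. Nonlinear placements are not covered by our converses.

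The proofs borrow three known tools: the Harder–Narasimhan filtration [12], the discrete Brascamp–Lieb inequality [13], [14], and the leave-one-out argument of learning theory [15]. We prove the forms that we need.

*Paper Outline:* Section II gives the model. Section III states and proves the results, and Section IV evaluates them. Section V lists what remains open. Three lemmas and two estimates are proved in the Appendix.

*Notations:* We write $[a:b]:=\{a,\dots,b\}$ and $x^+:=\max\{x,0\}$. A function $f$ on subspaces is *supermodular* if $f(W+W')+f(W\cap W')\ge f(W)+f(W')$. An example is $W\mapsto\dim(W\cap B)$.

## II. System Model and Problem Statement

The files $F_1,\dots,F_N$ are independent and uniform on $\mathbb F^F$, where $\mathbb F$ is any finite field. Entropies are taken to base $|\mathbb F|$. The library $\mathbf F$ is a vector in $V=V_1\oplus\dots\oplus V_N$, and $V_{\mathcal S}:=\bigoplus_{n\in\mathcal S}V_n$.

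Under linear placement, the cache $Z_k$ is a linear function of $\mathbf F$ of rank at most $MF$. Its kernel is denoted by $B_k$. For demands $\mathbf d$, the server sends an arbitrary function $X_{\mathbf d}$ of $\mathbf F$ with at most $|\mathbb F|^{RF}$ values. Let $R_{\rm lin}(M,K)$ be the infimum of the loads $R$ achievable in this way with vanishing error probability as $F\to\infty$. By Fano's inequality, $H(F_{d_k}|X_{\mathbf d},Z_k)\le\eta F$ with $\eta\to0$.

We also consider schemes that are linear in both phases. Let $\mathcal R_N$ be the set of pairs $(M,R)$ such that, for every $K$ and $\epsilon>0$, some such scheme has zero error, memory at most $M+\epsilon$ and load at most $R+\epsilon$.

Let $\omega$ be the piecewise linear function on $[0,K]$ with
$$\omega(t)=\frac{t(K-t)}{K(K-1)},\qquad t\in[0:K]. \tag{2}$$
It is concave and symmetric about $K/2$. We use three known schemes.

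- For $K>N=2$, uncoded placement achieves the load $2-M-\omega(KM/2)$ [2].
- For $K\ge N=2$ and $t\in[0:K]$, linear placement achieves $M=\frac{t(t+K-2)}{K(K-1)}$ and $R=2-\frac{2t}K$ [5]. Here $M+R=2-\omega(t)$.
- For $K\ge N$ and $M=Nt/K$ with $t\in[0:K]$, a zero-error binary linear scheme achieves the load $\sum_{l=1}^N\binom{K-l}{t}/\binom Kt\le R_{\rm dec}(M)$ [3]. Since users can be dropped, $R_{\rm lin}(M,K)\le R_{\rm dec}(M)$ and $(M,R_{\rm dec}(M))\in\mathcal R_N$ for all $M\in[0,N]$.

For a random variable $X$ and a subspace $W\subseteq V$, define
$$h(W):=H(\mathbf F\mid X,\ \mathbf F\bmod W).$$
Then $h(0)=0$. For $W\subseteq W'$ we have $h(W')-h(W)=H(\mathbf F\bmod W\mid X,\mathbf F\bmod W')$, so
$$0\le h(W')-h(W)\le\dim W'-\dim W. \tag{3}$$
The function $h$ is supermodular, because for any $W$ and $W'$
$$h(W)-h(W\cap W')=H(\mathbf F\bmod W'\mid X,\mathbf F\bmod W)\le h(W+W')-h(W').$$

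Now let $X=X_{\mathbf d}$, so that $h(V)\ge(N-R)F$. If $d_k=n\in\mathcal S$ and $W\subseteq V_{\mathcal S}$, then $h(W\cap B_k)-h(W\cap V_{\mathcal S\setminus\{n\}}\cap B_k)\le H(F_n|X,Z_k)$. Together with (3), this gives
$$h(W)\le\dim W-\dim(W\cap B_k)+h(W\cap V_{\mathcal S\setminus\{n\}}\cap B_k)+\eta F. \tag{4}$$

## III. Main Results

The first result concerns a single file $A$, caches $Y_k$, and a code $C_i$ for each user $i$.

**Theorem 1 (Overlap).** *Let $K\ge2$. Let $A$ be uniform on $\mathbb F^F$, and let $Y_1,\dots,Y_K$ be linear functions of $A$ whose ranks sum to $tF$. If $C_1,\dots,C_K$ are arbitrary random variables with $H(A|C_i,Y_i)\le\eta F$, then*
$$\frac1{K(K-1)}\sum_{i\ne j}H(A|C_i,Y_j)\le(\omega(t)+\eta)F.$$

Suppose the caches have equal size and $C_i$ is a function of $A$ with the least possible entropy $(1-t/K)F$. Then $H(A|C_i,Y_j)=I(C_i;Y_j)$, which is the overlap exploited in [2]. The codes of [2] attain the bound.

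**Theorem 2 (Optimality for $N=2$).** *Let $K>N=2$, $k=\lfloor K/2\rfloor$ and $M_K:=\frac{k(k+K-2)}{K(K-1)}<\frac34$. Under linear placement and arbitrary delivery,*
$$R_{\rm lin}(M,K)=\begin{cases}2-M-\omega(K/2),&M_K\le M\le1,\\ 2-M-\omega(KM/2),&1\le M\le2.\end{cases} \tag{5}$$

With more files, we obtain the exact limit as the number of users grows.

**Theorem 3 (Many users).** *Let $N\ge2$ and $M^\star:=\min\{N/2,\sqrt N+2\ln N\}$. Under linear placement and arbitrary delivery, for $M^\star\le M\le N$,*
$$R_{\rm dec}(M)-O(1/K)\le R_{\rm lin}(M,K)\le R_{\rm dec}(M),$$
*where the implied constant depends only on $N$ and $M$.*

Let $\mathcal C_N$ be the set of pairs that dominate, in both coordinates, a convex combination of the points $(M,R_{\rm dec}(M))$ and $(R_{\rm dec}(M),M)$ with $M\in[0,N]$.

**Theorem 4 (Many users, both phases linear).** *For $N\ge2$ we have $\mathcal C_N\subseteq\mathcal R_N$. The two sets coincide where $\max\{M,R\}\ge M^\star$, and they coincide everywhere for $N=2$. For every $(M,R)\in\mathcal R_N$, the pair $(M+1/\sqrt N,\,R+1/\sqrt N)$ is in $\mathcal C_N$.*

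### A. Proof of Theorem 1

The converse in [2] sorts the bits by the number of users who cache them. We first build a substitute for this sorting that applies to subspaces.

*Filtration:* Given a subspace $U$, subspaces $B_1,\dots,B_L$ and weights $w_j\ge0$, let $U_\lambda$ be the largest $W\subseteq U$ that maximizes
$$\sum_jw_j\dim(W\cap B_j)-\lambda\dim W. \tag{6}$$
It exists because, by supermodularity, a sum of maximizers is a maximizer. The weights equal $1$ unless stated otherwise. Note that $U_\lambda=U$ for $\lambda\le0$ and $U_\lambda=0$ for $\lambda>L$.

**Lemma 1.** *$U_\lambda$ shrinks as $\lambda$ grows. Adding one more subspace with weight $w\ge0$ gives a filtration $U'_\lambda$ with $U_\lambda\subseteq U'_\lambda\subseteq U_{\lambda-w}$.*

Let $0=W_0\subset\dots\subset W_r=U$ be the values of $U_\lambda$. Put $\Delta_l:=\dim W_l-\dim W_{l-1}$, and let $\mu_l\ge0$ be the value of $\lambda$ at which $W_l$ gives way to $W_{l-1}$. By continuity, both subspaces maximize (6) at $\lambda=\mu_l$. Hence, for any $\psi$ with $\psi(0)=0$,
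$$\begin{aligned}\sum_j\big[\dim(W_l\cap B_j)-\dim(W_{l-1}\cap B_j)\big]&=\mu_l\Delta_l,\\ \int_0^\infty\psi(U_\lambda)\,d\lambda&=\sum_l\mu_l\big[\psi(W_l)-\psi(W_{l-1})\big].\end{aligned} \tag{7}$$

**Lemma 2.** *If $h$ is nondecreasing and supermodular with $h(0)=0$, then*
$$\sum_{j=1}^Lh(U\cap B_j)\le\int_0^Lh(U_\lambda)\,d\lambda.$$

**Lemma 3.** *Let $B_1,\dots,B_K\subseteq U$, and let $U^i_\lambda$ be the filtration defined by $B_1,\dots,B_i$. For every integer $x\ge0$,*
$$\sum_{i=1}^K\int_0^\infty\dim(B_i\cap U^{i-1}_\lambda)\,d\lambda\ge x\sum_{i=1}^K\dim B_i-\binom{x+1}2\dim U.$$

*Converse:* Take $U=\mathbb F^F$, $B_k=\ker Y_k$ and $h_i(W)=H(A|C_i,A\bmod W)$. Then $h_i(B_j)=H(A|C_i,Y_j)$, and (3) gives
$$h_i(W)\le\dim W-\dim(W\cap B_i)+\eta F.$$
Apply Lemma 2 to $h_i$ and $B_1,\dots,B_{i-1}$. By (7), $\int_0^\infty\dim U^{i-1}_\lambda\,d\lambda=\sum_{j<i}\dim B_j$. Therefore
$$\sum_{j<i}h_i(B_j)\le\sum_{j<i}\dim B_j-\int_0^\infty\dim(B_i\cap U^{i-1}_\lambda)\,d\lambda+(i-1)\eta F.$$
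Sum over $i$, apply Lemma 3, and add the same inequality for the reversed order of the users. Since $\sum_j\dim B_j=(K-t)F$,
$$\frac1F\sum_{i\ne j}h_i(B_j)\le(K-1-2x)(K-t)+x(x+1)+K(K-1)\eta.$$
The first two terms form an affine function of $K-t$. It equals $x(K-x)$ at $x$ and $(x+1)(K-x-1)$ at $x+1$. Choosing $x\in[0:K-1]$ with $x\le K-t\le x+1$ makes it equal to $K(K-1)\omega(t)$. ∎

### B. Proof of Theorem 2

*Achievability:* For $M\ge1$, use [2]. For $M_K\le M\le1$, use memory sharing between [2] at $M=1$ and [5] at $t=k$. Both points lie on the line $M+R=2-\omega(K/2)$, because $\omega(k)=\omega(K/2)$.

*Converse:* By enlarging the caches, we may assume that each has rank $\lfloor MF\rfloor$. Define $t_n$ by
$$t_nF=\sum_{j=1}^K\big(F-\dim(B_j\cap V_n)\big).$$
Since $\dim(B_j\cap V_1)+\dim(B_j\cap V_2)\le\dim B_j$, we have $t_1+t_2\ge K\lfloor MF\rfloor/F$. Label the files so that $t_1\ge t_2$.

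Let $X_i$ be the broadcast when user $i$ demands $F_1$ and all the others demand $F_2$. Set
$$A=F_1,\qquad Y_j=F_1\bmod(B_j\cap V_1),\qquad C_i=(X_i,F_2).$$
The pair $(Y_i,F_2)$ determines $Z_i$, so $H(A|C_i,Y_i)\le\eta F$. For $j\ne i$, inequality (4) with $W=V$ and user $j$ reads
$$(2-R)F\le MF+H(A|C_i,Y_j)+\eta F.$$
Averaging over $i\neq j$ and applying Theorem 1 gives $R\ge2-M-\omega(t_1)-2\eta$. The function $\omega$ is largest at $K/2$ and nonincreasing beyond it, and $t_1\ge KM/2-K/(2F)$. Letting $F\to\infty$ proves (5). ∎

*Example:* The worked example of [2] has $K=5$, $M=4/5$ and load $0.9$. Here $M_5=1/2$ and $\omega=3/10$ on $[2,3]$, so $R_{\rm lin}(M,5)=17/10-M$ for $1/2\le M\le6/5$. Thus no linear placement improves on the load $0.9$.

### C. Proof of Theorem 3

We add the files one at a time, using fresh users for each. Along the way we track how much the caches code across files.

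*Random demands:* Assume $K>N^2$ and let $L=\lfloor(K-1)/N^2\rfloor$. Draw uniformly at random a test user, labelled $0$, and disjoint groups $\mathcal G_{s,n}$ of $L$ other users, for $s\in[0:N-1]$ and $n\in[1:N]$. The users of $\mathcal G_{s,n}$ demand $F_n$, and all remaining users demand $F_1$. The function $h$ refers to the resulting broadcast, and $\mathbb E$ averages over the draw.

A random subspace is *$s$-admissible* if it is determined by the groups $\mathcal G_{s',n}$ with $s'\ge s$. Given these groups, the test user and the members of the other groups are exchangeable.

Let $\pi_n$ be the projection onto $V_n$, and let $\hat B_j:=\bigoplus_n\pi_n(B_j)\supseteq B_j$. Define
$$v_j(W):=\dim(W\cap B_j),\qquad e_j(W):=\dim(W\cap\hat B_j)-v_j(W),\qquad z_j(W):=\dim W-\dim(W\cap\hat B_j).$$
These three functions sum to $\dim W$. They are nondecreasing in $W$, since the last two are the dimensions of the images of $W\cap\hat B_j$ in $\hat B_j/B_j$ and of $W$ in $V/\hat B_j$. If user $j$ does not code across files, then $e_j=0$.

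We write $\lesssim$ for inequality up to an additive $O((\eta+1/L)F)$, with a constant that depends only on $N$ and the coefficients used. We say that $\mathsf P_s(a,b,c)$ holds if
$$\mathbb E\,h(U)\lesssim\mathbb E\big[a\dim U-b\,v_0(U)+c\,e_0(U)\big]$$
for every $\mathcal S$ of size $s$ and every $s$-admissible $U\subseteq V_{\mathcal S}$. Applying (4) to the users of $\mathcal G_{0,n}$ gives $\mathsf P_1(1,1,0)$.

**Lemma 4.** *Suppose that $\mathsf P_s(a,b,c)$ holds with $s<N$, $a\ge b\ge0$ and $0\le c\le3b$. For any $p\in[0,1]$, put*
$$\kappa=\frac s{s+1},\quad\theta=1-\frac23(1-p),\quad\alpha=bp^2,\quad\beta=a-2bp,\quad\gamma=\theta c.$$
*Then $\mathsf P_{s+1}(a',b',c')$ holds, and $a'\ge b'$, where*
$$a'=1+\kappa\alpha,\qquad b'=1-\kappa\beta,\qquad c'=\kappa\gamma+\frac{(\gamma-\beta)^+}{s+1}. \tag{8}$$
*If moreover $s=N-1$, $b'\ge0$ and $\gamma\le\beta/N$, then*
$$R\ge N(1-a')+b'(N-M)-O(\eta+1/L). \tag{9}$$

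*Proof.* **Step 1:** Let $U$ be $(s+1)$-admissible and supported on a fixed set of $s$ files, and let $\mathcal G=\mathcal G_{s,n}$. We claim that
$$\mathbb E\,\frac1L\sum_{j\in\mathcal G}h(U\cap B_j)\lesssim\mathbb E\,f(U),\qquad f:=\alpha\dim+\beta v_0+\gamma e_0. \tag{10}$$
The filtration $U_\lambda$ defined by $(B_j)_{j\in\mathcal G}$ is $s$-admissible. By Lemma 2 and $\mathsf P_s(a,b,c)$, the left side of (10) is
$$\lesssim\frac1L\,\mathbb E\int_0^L\big[a\dim U_\lambda-b\,v_0(U_\lambda)+c\,e_0(U_\lambda)\big]d\lambda. \tag{11}$$

Let $U'_\lambda$ be the filtration defined by $\mathcal G\cup\{0\}$, and let $\psi_j$ denote either $v_j$ or $e_j$. By Lemma 1,
$$0\le\int_0^L\big[\psi_j(U'_\lambda)-\psi_j(U_\lambda)\big]d\lambda\le\int_0^L\big[\psi_j(U_{\lambda-1})-\psi_j(U_\lambda)\big]d\lambda\le NF.$$
By exchangeability, $\mathbb E\,\psi_0(U'_\lambda)=\mathbb E\frac1L\sum_{j\in\mathcal G}\psi_j(U'_\lambda)$. Hence, at a cost $O(F/L)$, we may replace $v_0$ and $e_0$ in (11) by their averages $\bar v$ and $\bar e$ over $\mathcal G$.

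Write the increments of $\bar v$ and $\bar e$ from $W_{l-1}$ to $W_l$ as $x_l\Delta_l$ and $y_l\Delta_l$. Then $x_l,y_l\ge0$ and $x_l+y_l\le1$. By (7) we have $\mu_l=Lx_l$, and (11) becomes
$$\mathbb E\sum_l\Delta_l\,x_l(a-bx_l+cy_l).$$
For $x,y\ge0$ with $x+y\le1$,
$$x(a-bx+cy)-(\alpha+\beta x+\gamma y)=cy(x-\theta)-b(x-p)^2\le0.$$
The inequality is clear for $x\le\theta$. For $x>\theta$ it follows from $cy\le3b(1-x)$ and the identity
$$3(1-x)(x-\theta)=(x-p)^2-(2x-1-p)^2.$$
Summing over $l$ gives the bound $\mathbb E[\alpha\dim U+\beta\bar v(U)+\gamma\bar e(U)]$. This equals $\mathbb Ef(U)$ because $U$ is $(s+1)$-admissible, which proves (10).

**Step 2:** Let $|\mathcal S|=s+1$, let $U\subseteq V_{\mathcal S}$ be $(s+1)$-admissible, and put $U^{(n)}:=U\cap V_{\mathcal S\setminus\{n\}}$. Average (4) over the users of the groups $\mathcal G_{s,n}$ with $n\in\mathcal S$. Applying (10) to each $U^{(n)}$ gives
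$$\mathbb E\,h(U)\lesssim\mathbb E\Big[\dim U-v_0(U)+\frac1{s+1}\sum_{n\in\mathcal S}f(U^{(n)})\Big]. \tag{12}$$

Let $Y$ be a subspace of a direct sum of $s+1$ spaces. The ranks of the $s+1$ projections on $Y$ sum to at least $\dim Y$, so their kernels have average dimension at most $\kappa\dim Y$. Apply this to $U\cap B_0$, to $U\cap\hat B_0$, and to the image of $U$ in $\bigoplus_{n\in\mathcal S}V_n/\pi_n(B_0)$. For each $\psi\in\{v_0,\ v_0+e_0,\ z_0\}$, it shows that the average of $\psi(U^{(n)})$ is at most $\kappa\psi(U)$.

Now write
$$f=\alpha z_0+(\alpha+\min\{\beta,\gamma\})(v_0+e_0)+(\beta-\gamma)^+v_0+(\gamma-\beta)^+e_0.$$
All four coefficients are nonnegative, since $\alpha+\beta=a-b+b(1-p)^2\ge0$. This also shows that $a'\ge b'$. Using $e_0(U^{(n)})\le e_0(U)$ for the last term, the average of $f(U^{(n)})$ is at most
$$\kappa f(U)+\frac{(\gamma-\beta)^+}{s+1}\,e_0(U).$$
Substituting in (12) proves (8).

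For $s=N-1$ and $U=V$, the averages are exact. Since $v_0(U^{(n)})=\dim B_0-\dim\pi_n(B_0)$, the average of $v_0(U^{(n)})$ is $\kappa v_0(V)-e_0(V)/N$. The average of $(v_0+e_0)(U^{(n)})$ is $\kappa(v_0+e_0)(V)$, so that of $e_0(U^{(n)})$ is $e_0(V)$. Thus (12) gives
$$(N-R)F\lesssim a'NF-b'\,\mathbb E\dim B_0+(\gamma-\beta/N)\,\mathbb E\,e_0(V).$$
As $\dim B_0\ge(N-M)F$, inequality (9) follows. ∎

*Iteration:* Apply Lemma 4 repeatedly with $p=1-M/N$, and index the coefficients by $s$. Put $\rho_s:=s(1-a_s+b_sp)$ and $D_s:=sb_s$. Then (8) reads
$$\rho_{s+1}=p(1+\rho_s),\qquad D_{s+1}=1+\rho_s+pD_s,\qquad s\beta_s=s+1-D_{s+1}. \tag{13}$$
Starting from $\mathsf P_1(1,1,0)$, we get $\rho_s=\sum_{l=1}^sp^l$ and $D_s=\sum_{l=1}^slp^{l-1}$. The right side of (9) is then $\rho_N=R_{\rm dec}(M)$, up to the error term. It remains to check that
$$c_s\le3b_s\ \text{ for all }s,\qquad\gamma_{N-1}\le\beta_{N-1}/N. \tag{14}$$
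If $M\ge N/2$, then $lp^{l-1}\le1$ for all $l$. Hence $\beta_s\ge0$ and $c_s=0$ for all $s$, and (14) holds. For $\sqrt N+2\ln N\le M<N/2$, condition (14) is verified in the Appendix. Letting $\eta\to0$ completes the proof. ∎

### D. Proof of Theorem 4

*Achievability:* The region $\mathcal R_N$ is symmetric in $M$ and $R$. This follows from an elementary argument with virtual users, a device also used in [16], and we claim no novelty for it.

Take a linear scheme for $N^K$ users labelled by the vectors $\mathbf d\in[1:N]^K$. Let $X^{(k)}$ be its broadcast when each user $\mathbf d$ demands file $d_k$. In a new system with $K$ users, let user $k$ cache $X^{(k)}$, and let the server answer the demands $\mathbf d$ with the cache of the old user $\mathbf d$. Every user decodes, and memory and load are exchanged. Memory sharing between the YMA scheme and its exchanged version gives $\mathcal C_N\subseteq\mathcal R_N$.

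*Converse:* Theorem 3 and the symmetry settle the case $\max\{M,R\}\ge M^\star$. Define $S_1=1$ and $S_{s+1}=1+S_s-S_s^2/(4s)$. In the Appendix we derive from Lemma 4 that every $(M,R)\in\mathcal R_N$ satisfies
$$M+R\ge S_N\ge\sqrt{4N-2}-1, \tag{15}$$
$$R\ge\frac NM-1-\frac1{\sqrt N}\qquad\text{if }\sqrt N\le M\le N. \tag{16}$$

For $N=2$ we have $M^\star=1$ and $S_2=7/4$. A pair with $M,R<1$ and $M+R\ge7/4$ dominates a point of the segment from $(3/4,1)$ to $(1,3/4)$. Hence $\mathcal R_2=\mathcal C_2$.

If $\max\{M,R\}\ge\sqrt N$, the last claim of the theorem follows from (1), (16) and the symmetry. Otherwise, (15) gives $M+R\ge2\sqrt N-1-1/\sqrt N$. The shifted pair then dominates a point of the segment from $(\sqrt N-1,\sqrt N)$ to $(\sqrt N,\sqrt N-1)$, which lies in $\mathcal C_N$ by (1). ∎

## IV. Numerical Results

### A. Two Files

Consider $K=10$, the system evaluated in [2]. The optimal load was previously known for $M\le0.1$ and $M\ge1.6$. Under linear placement, Theorem 2 gives it for all $M\ge13/18$. The table compares it with the converse $k(k+1)M+2k(k-1)R\ge2(k-1)(k+2)$ of [6], optimized over $k\in[3:10]$, which also holds for nonlinear placements.

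| $M$ | $13/18$ | $1$ | $1.2$ | $1.4$ | $1.6$ |
|---|---|---|---|---|---|
| Converse of [6] | 0.944 | 0.667 | 0.500 | 0.353 | 0.222 |
| $R_{\rm lin}(M,10)$ | 1.000 | 0.722 | 0.533 | 0.367 | 0.222 |

In particular, the load $0.722$ reported in [2] for $M=1$ is optimal under linear placement.

### B. Many Users

For $N\ge3$, Theorem 4 leaves a gap near the diagonal $M=R$. The next table bounds the least value of $M+R$ over $\mathcal R_N$. In these cases the gap is far below $1/\sqrt N$.

| $N$ | 2 | 3 | 4 | 9 | 16 |
|---|---|---|---|---|---|
| Lower bound $S_N$ | 1.750 | 2.367 | 2.900 | 4.918 | 6.937 |
| Achieved in $\mathcal C_N$ | 1.750 | 2.369 | 2.907 | 4.937 | 6.968 |

## V. Conclusion and Further Work

The overlap behind the two-step delivery of [2] is the largest that a linear placement allows. This determines the two-file load under linear placement for $M\ge3/4$. An iterated form of the argument determines the many-user load under linear placement for $M\ge M^\star$.

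We have not determined the two-file load for $1/K<M<M_K$, or the exact boundary of $\mathcal R_N$ where $M,R<M^\star$ and $N\ge3$. We also do not know whether Theorem 1 holds for nonlinear caches.

## Appendix

*Proof of Lemma 1:* Let $g$ and $g'$ be supermodular, with largest maximizers $W$ and $W'$, and suppose that $g'-g$ is nondecreasing. Then
$$g'(W+W')-g'(W')\ge g(W+W')-g(W')\ge g(W)-g(W\cap W')\ge0,$$
so $W\subseteq W'$. The three inclusions follow because $\dim W$, $\dim(W\cap B)$ and $\dim W-\dim(W\cap B)$ are nondecreasing in $W$. ∎

*Proof of Lemma 2:* We first prove the following for subspaces $B_j$ of a space $E$ and reals $w_j,\mu\ge0$:
$$\sum_jw_j\dim(W\cap B_j)\le\mu\dim W\ \text{ for all }W\subseteq E\quad\Longrightarrow\quad\sum_jw_jh(B_j)\le\mu h(E). \tag{17}$$
This is a form of the discrete Brascamp–Lieb inequality, and we follow the induction on $\dim E$ used in [13], [14].

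Discard the $B_j$ equal to $0$. The vectors $(w_j)$ that satisfy the hypothesis then form a bounded polytope, so it suffices to treat a vertex.

Suppose that the hypothesis is tight at some $W\ne0,E$. It holds in $W$ for the subspaces $B_j\cap W$. By subtracting the tight constraint, it also holds in $E/W$ for the subspaces $(B_j+W)/W$. Apply the induction hypothesis to $h$ on $W$ and to $h(\cdot)-h(W)$ on $E/W$. The two conclusions add up to (17), because
$$h(B_j)\le h(B_j\cap W)+h(B_j+W)-h(W).$$
If there is no such $W$, the only nontrivial constraint that can be tight, apart from $w_j\ge0$, is that of $E$. The vertex then has at most one nonzero coordinate. Since $w_j\le\mu$ and $h(B_j)\le h(E)$, (17) holds again.

Now take $E=W_l/W_{l-1}$, the subspaces $((W_l\cap B_j)+W_{l-1})/W_{l-1}$, and the function $h(\cdot)-h(W_{l-1})$. For $W_{l-1}\subseteq W\subseteq W_l$, the $j$-th subspace meets $W/W_{l-1}$ in dimension $\dim(W\cap B_j)-\dim(W_{l-1}\cap B_j)$. Since $W_{l-1}$ maximizes (6) at $\lambda=\mu_l$, the hypothesis of (17) holds with unit weights and $\mu=\mu_l$. By supermodularity and (17),
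$$\sum_j\big[h(W_l\cap B_j)-h(W_{l-1}\cap B_j)\big]\le\mu_l\big[h(W_l)-h(W_{l-1})\big].$$
Sum over $l$ and use (7). ∎

*Proof of Lemma 3:* Let $g_i(\lambda)$ be the maximum of (6) for $B_1,\dots,B_i$. Fix an integer $l\ge1$, set $\lambda=l$, and raise the weight $w$ of $B_i$ from $0$ to $1$. The maximum is piecewise linear in $w$. Away from its breakpoints, its derivative is $\dim(W\cap B_i)$, where $W$ is the largest maximizer. By Lemma 1, $W\subseteq U^{i-1}_{l-w}$. Hence
$$g_i(l)-g_{i-1}(l)\le\int_{l-1}^l\dim(B_i\cap U^{i-1}_\lambda)\,d\lambda.$$
Sum over $i\in[1:K]$ and $l\in[1:x]$, using $g_0(l)=0$ and $g_K(l)\ge\sum_i\dim B_i-l\dim U$. ∎

*Proof of (14):* Let $m=M/N=1-p<1/2$, so that $\theta=1-2m/3>2/3$.

We prove $c_s\le3b_s$ by induction, starting from $c_1=0$. By (8), (13) and $sc_s\le3D_s$,
$$s(s+1)c_{s+1}\le(s+1)\theta sc_s+D_{s+1}\le(s+1)(3-2m)D_s+D_{s+1}.$$
Summation by parts gives
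$$2D_s=s(s+1)p^s+m\sum_{l=1}^sl(l+1)p^{l-1}\le s(s+1)p^s+m(s+1)D_s.$$
Since $D_{s+1}=D_s+(s+1)p^s$ and $2s\le3s-1$, it follows that
$$(s+1)(3-2m)D_s\le(3s-1)D_s+2s(s+1)p^s\le(3s-1)D_{s+1}.$$
Thus $(s+1)c_{s+1}\le3D_{s+1}$, as required.

For the second condition, put $y:=M-N/M=m(N-1/m^2)$ and $r:=\lceil1/m^2\rceil$. Then $N-r\ge y/m-1>0$. Every $D_s$ is at most $1/m^2$, so $c_r\le3$ and $\beta_s\ge0$ for $s\ge r$. By (8), $c_{s+1}\le\theta c_s$ for $s\ge r$. Therefore
$$\gamma_{N-1}\le3\theta^{N-r}\le\frac92e^{-2y/3},\qquad\frac{\beta_{N-1}}N\ge\frac{N-1/m^2}{N^2}=\frac y{MN}.$$
It suffices to show that $\frac92Ne^{-2y/3}\le y/M$. Both $y$ and $y/M$ increase with $M$, so we may take $M=\sqrt N+2\ln N$. Then $M\le2.5\sqrt N$, and $y=2\ln N\,(1+\sqrt N/M)\ge2.8\ln N$. The assumption $M<N/2$ forces $N\ge8$. Hence
$$\tfrac92MNe^{-2y/3}\le11.25\,N^{-1/3}\le5.625<2.8\ln8\le y.\qquad∎$$

*Proof of (15):* Given $\mathsf P_s(a,1,0)$ with $1\le a\le2$, apply Lemma 4 with $p=a/2$. Then $\beta=\gamma=0$, and we obtain $\mathsf P_{s+1}(1+\kappa a^2/4,1,0)$. By induction, $\mathsf P_s(2-S_s/s,1,0)$ holds for all $s\le N$, with $0\le S_s\le s$. Taking $s=N$, $U=V$ and $K\to\infty$ gives $M+R\ge S_N$.

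The bound $S_s+1\ge w:=\sqrt{4s-2}$ holds for $s=1,2$. Suppose that it holds for some $s\ge2$. The recursion is increasing in $S_s$ on $[0,2s]$, so
$$(S_{s+1}+1)^2\ge\Big(w+\frac{2w+1}{4s}\Big)^2=4s+2+\frac{w-2}{2s}+\frac{4w-7}{16s^2}\ge4s+2.\qquad∎$$

*Proof of (16):* Let $m=M/N$, $p=1-m$ and $r=\lfloor1/m^2\rfloor\in[1:N]$. Increasing $a$ only weakens $\mathsf P_r(a,1,0)$. By the previous proof, it therefore holds with $r(2-a)=\sqrt{4r-2}-1$.

Start the iteration (13) from this point. Then $D_r=r$ and $\rho_r=1/m-1-\delta$, where
$$0\le\delta=\big(2\sqrt r-\sqrt{4r-2}\big)+m\Big(\frac1m-\sqrt r\Big)^2\le\frac{(2-\sqrt2)+(\sqrt2-1)^2}{\sqrt r}\le\frac1{\sqrt r}.$$
By induction, for $s\ge r$ we have $\rho_s=1/m-1-p^{s-r}\delta$ and $0\le D_s\le1/m^2<r+1$. So $\beta_s\ge0$ and $c_s=0$ throughout. Taking $U=V$ in $\mathsf P_N(a_N,b_N,0)$ and letting $K\to\infty$ gives $R\ge\rho_N$.

Finally, $p^2\le1-m^2\le s/(s+1)$ for all $s\ge r$. Hence $p^{N-r}\le\sqrt{r/N}$, and $\rho_N\ge N/M-1-1/\sqrt N$. ∎
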